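# Pairwise Correlations Determine Latent-Tree Ising Models in Earth Mover's Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the pairwise correlations of a latent-tree Ising model must be known in order to fix the joint law of its $n$ leaves up to a small fraction of the spins. If two models, with arbitrary trees and weights, have leaf correlations within $\epsilon$ of each other, then they can be coupled so that each leaf disagrees with probability $O(\sqrt{\epsilon\log(n/\epsilon)})$. This is optimal up to a constant for $n^{-0.99}\le\epsilon\le1/\log n$. In particular, accuracy $o(1/\log n)$ is necessary and sufficient. The proof gives a polynomial-time algorithm that properly learns every latent-tree Ising model to any fixed accuracy in earth mover's distance from $O(\log^3 n)$ samples.

## 1 Introduction

Tree models with latent variables are often fitted to data sets with far fewer samples than variables. In this regime the tree cannot in general be recovered [Mos03]. Nor can the distribution be learned in total variation (TV), which takes $\Omega(n\log n)$ samples [BBK21]. The pairwise correlations, however, can be estimated from $O(\log n)$ samples. We study how much they reveal about the joint law of all the observed variables.

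Choo, Dagan, Daskalakis and Kandiros [CDDK22] proved a *localization* theorem: the pairwise leaf correlations of a latent-tree Ising model control its leaf distribution in TV. They need the correlations to inverse polynomial accuracy, which is unavoidable for that distance. At coarser accuracy, the known guarantees concern marginals on a few variables [BK20, BBK21].

We ask whether coarse correlations already determine a whole sample, if a small fraction of its spins may be wrong. This error is measured by the earth mover's distance with Hamming cost, also called Ornstein's $\bar d$-distance [Orn73]. We have three goals.

1. **(Localization):** Find the largest earth mover's distance between two latent-tree Ising models whose leaf correlations are $\epsilon$-close.
2. **(Proper Learning):** From polylogarithmically many samples, find a latent-tree Ising model close to the true one in this distance.
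3. **(Identity Testing):** From as few samples, decide whether two models are equal or far apart in this distance.

Since the distance is normalized by $n$, one might expect an answer to the first goal that is independent of $n$. There is no such bound, but the dependence on $n$ is only logarithmic.

### 1.1 Results

A model consists of a tree with leaves $1,\dots,n$, where $n\ge2$, and edge weights $\theta_e\in[-1,1]$. A root receives a uniform spin in $\{-1,1\}$. Each edge $e$ passes the spin on unchanged with probability $(1+\theta_e)/2$ and flips it otherwise. The *leaf distribution* $\mu$ is the law of the leaf spins. Its correlation $\alpha_{ij}=\mathbb E[X_iX_j]$ is the product of the weights on the path from $i$ to $j$.

For distributions on $\{-1,1\}^n$, define
$$W(\mu,\nu)=\min\frac1n\sum_{i}\Pr[X_i\ne Y_i],\qquad W^*(\mu,\nu)=\min\max_i\Pr[X_i\ne Y_i],$$
where both minima are over couplings of $X\sim\mu$ and $Y\sim\nu$. Both are metrics, and $W\le W^*\le \mathrm{TV}$. The earth mover's distance $W$ bounds the difference in the mean of every statistic that changes by at most $1/n$ when one spin is flipped. Examples are the absolute magnetization and the normalized parsimony score on any tree. We prove upper bounds for $W^*$ and lower bounds for $W$. Throughout, $C$ and $c$ are positive absolute constants.

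**Theorem 1.** *Let $0<\epsilon\le1/4$.*

- ***Upper bound:*** *If two tree Ising models, possibly on different trees, have leaf correlations that differ by at most $\epsilon$, then their leaf distributions satisfy*
$$W^*(\mu,\nu)\le C\sqrt{\epsilon\log(n/\epsilon)}.$$
- ***Lower bound:*** *If $n\epsilon\ge C$, then there are two such models, on the same tree, with*
$$W(\mu,\nu)\ge c\min\{1,\sqrt{\epsilon\log(n\epsilon)}\}.$$

For large $n$ and $n^{-0.99}\le\epsilon\le1/\log n$, the worst case is therefore $\Theta(\sqrt{\epsilon\log n})$. As $n\to\infty$, it tends to zero if and only if $\epsilon\log n\to0$. The best previous bounds we know of are the TV bounds of [CDDK22]. These are $2n^2\epsilon$ for a common tree and $O(Dn^5\epsilon)$ in general, where $D$ is the smaller of the two diameters. Both are vacuous for $\epsilon\ge n^{-2}$.

**Corollary 1.** *Given samples from the leaf distributions $\mu,\nu$ of two tree Ising models, one can distinguish $\mu=\nu$ from $W^*(\mu,\nu)>\epsilon$ in polynomial time, with probability $1-\delta$, using $O(\epsilon^{-4}\log^2(n/\epsilon)\log(n/\delta))$ samples.*

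The same number of samples suffices for learning.

**Theorem 2.** *Let $\mu$ be the leaf distribution of a tree Ising model with unknown tree and weights. There is a polynomial-time algorithm that takes*
$$m=O\!\left(\frac{\log^2(n/\epsilon)\,\log(n/\delta)}{\epsilon^4}\right)$$
*samples and, with probability $1-\delta$, returns a tree Ising model whose leaf distribution $\hat\mu$ satisfies $W^*(\mu,\hat\mu)\le\epsilon$.*

The previous guarantee for this task came from learning in the stronger TV distance, with $O(n^{14}\log(n/\delta)/\epsilon^6)$ samples [CDDK22]. Section 8 shows that $\Omega(\epsilon^{-2}\log n)$ samples are necessary. We do not close the gap between this bound and Theorem 2.

## 2 Technical Contributions – Proof Sketch

### 2.1 Preliminaries

Assume that all weights are positive; Section 4 removes this assumption. Give each edge the length $-\log\theta_e$, and regard the tree $T$ as a metric space that includes the interior points of edges. The leaves are then $n$ labelled points, which may coincide or lie in the interior. Write $[x,y]$ for the path from $x$ to $y$, and $d_{xy}$ or $d(x,y)$ for its length, so that $\alpha_{xy}=e^{-d_{xy}}$. Let $(x|y)_k$ be the length of $[k,x]\cap[k,y]$. Then
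$$e^{2(x|y)_k}=\frac{\alpha_{xy}}{\alpha_{kx}\alpha_{ky}},\qquad (x|z)_k\ge\min\{(x|y)_k,(y|z)_k\}.\tag{1}$$

We use the random-cluster description of the model [EKPS00]. Choose any root, and call the distance from it *height*. Place *marks* on $T$ by a Poisson process of rate one, and give every mark and the root an independent uniform sign. The *first mark* of a point $u$ is the first one on its path to the root, and $X_u$ is the sign of that mark. If there is none, $X_u$ is the sign of the root, which we treat as a mark of height $-\infty$.

### 2.2 Coupling two trees with a common root

An *unzipping* is a map $\phi:T'\to T$ between rooted metric trees that sends every path from the root isometrically onto a path from the root. Thus paths keep their lengths, but they may separate earlier in $T'$ than in $T$.

To couple the two models, we give each mark of $T$ to one of its preimages. A leaf can err only if its first mark falls where its own path was not the chosen one. We choose by a variant of heavy-path decomposition [ST83], under which each leaf effectively loses $O(\log n)$ times.

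A leaf finds its first mark within distance $\log(1/a)$ except with probability $a$. Within that distance, each loss costs $O(\epsilon/a)$. The total error is $O(a+\epsilon\log n/a)$, which explains the form of Theorem 1.

### 2.3 Removing the common root

Distances from a far-away root cannot be estimated, so this argument does not compare two arbitrary trees. We divide the tree into cells, each with a nearby leaf as its center. We first unzip the true tree so that the cells become disjoint. We then compare each true cell with its estimate, using the center as the root.

The spin that a cell inherits arrives at a boundary point rather than at the center. We account for this by resampling a single path. The losses from cluster sizes telescope across cells, so we pay $\log n$ only once.

### 2.4 The lower bound

On a complete binary tree, let one model mutate only at odd levels and the other only at even levels. With mutation probabilities of order $1/\log n$, their correlations differ by $O(1/\log n)$. Yet at every other level, the variances of their Haar coefficients differ by a factor of two. This forces every coupling to disagree on a constant fraction of the leaves.

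## 3 Related Work

Polynomial-time learning of latent trees in TV goes back to [CGG01, MR05], and [CDDK22] introduced polynomial localization bounds for it. Steel and Székely [SS06] showed that models on typical pairs of trees are almost maximally far apart in TV. For fully observed trees, [BK20, BBK21] learn low-order marginals from $O(\log n)$ samples. Section 7 shows that such a guarantee, at constant accuracy, does not imply closeness in $W$.

Phylogenetic methods recover the tree from few samples under conditions on the weights and depth [ESSW99], or recover a forest without them [DMR09]. Their guarantees concern the topology. Within each cell we use the classical method of fitting an ultrametric as seen from one leaf [FKW95, ABFPT99], which [BBK21] also builds on.

Ornstein and Weiss [OW90] studied estimation in $\bar d$ for stationary processes. Comparisons of Ising models through Lipschitz statistics appear in [BN19, RR19] and rest on contraction of the Glauber dynamics. We assume neither stationarity nor mixing. Our lower bound is an instance of Gelbrich's covariance bound [Gel90], which we prove directly in the case needed.

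## 4 Algorithm

The upper bounds in Section 1.1 all follow from one deterministic statement.

**Theorem 3.** *Given $\eta\in(0,1/2]$ and numbers $\hat\alpha_{xy}$, a polynomial-time algorithm returns a tree Ising model whose leaf distribution $\hat\mu$ has the following property. Every leaf distribution $\mu$ with $|\alpha_{xy}-\hat\alpha_{xy}|<\eta$ for all $x,y$ satisfies $W^*(\mu,\hat\mu)\le C\sqrt{\eta\log(n/\eta)}$.*

Set
$$a=10\sqrt{\eta\log(n/\eta)},\qquad R=\log(1/a).$$
We may assume $a\le1/10$. Then $\eta\le a^2/100$ and $1\le R\le\log(1/\eta)$. Assume for now that $\hat\alpha\ge0$, put $\hat\alpha_{xx}=1$, and define
$$\alpha^+_{xy}=\min\{1,\hat\alpha_{xy}+\eta\},\qquad \hat d_{xy}=-\log\alpha^+_{xy},\qquad \ell_k(x,y)=\frac12\log\max\Big\{1,\frac{\hat\alpha_{xy}-\eta}{\alpha^+_{kx}\alpha^+_{ky}}\Big\}.$$
These estimates are one-sided: $\alpha_{xy}\le\alpha^+_{xy}\le\alpha_{xy}+2\eta$ and $\ell_k(x,y)\le(x|y)_k$. Moreover,
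$$0\le d_{xy}-\hat d_{xy}\le 3\eta/\alpha^+_{xy}\le0.03\qquad\text{whenever }\hat d_{xy}\le2R.\tag{2}$$

We first call $\mathrm{Split}(1,[n])$. A leaf on which Split is called is a *center*.

> **Algorithm 1: $\mathrm{Split}(k,D_k)$**
>
> Let $N_k=\{x\in D_k:\hat d_{kx}\le2\}$ and $U=D_k\setminus N_k$. While $U\ne\emptyset$:
>
> 1. Choose $j\in U$ minimizing $\hat d_{kj}$. Put $\rho_j=\hat d_{kj}/2+1$ and $\hat r_j=\hat d_{kj}/2-1$.
> 2. Let $D_j$ be the component of $j$ in the graph on $U$ that joins $x,y$ when $\ell_k(x,y)\ge\rho_j$.
> 3. Declare $j$ a *child* of $k$. Call it *attached* if $\hat d_{kj}\le2R$.
> 4. Remove $D_j$ from $U$ and call $\mathrm{Split}(j,D_j)$.

The sets $N_k$ partition the leaves, and $k\in N_k$. An attached center has $0<\hat r_j\le R-1$. The first center counts as unattached.

> **Algorithm 2: Building the model**
>
> 1. For each center $k$, let $I_k$ consist of $N_k$, the attached children of $k$, and the parent $p$ of $k$ if $k$ is attached. Put $\lambda_x=\hat d_{kx}$ for $x\in N_k$, put $\lambda_x=\rho_x$ for a child $x$, and put $\lambda_p=\hat r_k$.
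> 2. Take a segment $[0,\lambda_x]$ for each $x\in I_k$. Identify the segments of $x$ and $y$ along $[0,\min\{\ell_k(x,y),\lambda_x,\lambda_y\}]$. The result is a metric tree $\hat C_k$, the *cell* of $k$, rooted at $0$. Place each leaf $x\in N_k$ at the end of its segment.
> 3. For each attached $j$ with parent $k$, identify the end of the segment of $j$ in $\hat C_k$ with the end of the segment of $k$ in $\hat C_j$. Call this point $\hat w_j$.

This gives a metric forest. To obtain a tree Ising model, give an edge of length $t$ the weight $e^{-t}$, hang each labelled point on a new edge of weight $1$, and join the components by edges of weight $0$.

**Signs and zero weights.** A general model is obtained from the model with weights $|\theta_e|$ by multiplying each leaf spin by a fixed sign $\sigma_x$. We run the algorithms on $|\hat\alpha|$. For $x\in I_k$ we have $|\hat\alpha_{kx}|\ge a^2-\eta>\eta$, so $\hat\alpha_{kx}$ has sign $\sigma_k\sigma_x$. This determines $\sigma$ up to one flip per component of the forest, and such flips do not change the output law. We apply these signs to the leaf edges.

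Since the hypothesis of Theorem 3 is strict, zero weights are handled by replacing them with small positive weights and taking a limit.

## 5 Two Coupling Lemmas

In the first lemma, one should think of $h_x$ as the height of a leaf that lies at or beyond the point $v_x$.

**Lemma 1.** *Let $\phi:T'\to T$ be an unzipping, and let $(v_x)_{x\in I}$ be finitely many points of $T'$, with heights $\lambda_x$. Let $g'(x,y)$ be the height at which the root paths of $v_x$ and $v_y$ meet, and let $g(x,y)$ be the same for their images. Suppose that, for some reals $h_x$,*
$$e^{2g(x,y)}-e^{2g'(x,y)}\le\zeta e^{h_x+h_y}\qquad(x\ne y).\tag{3}$$
*Fix $R>0$, sizes $s_x>0$ with sum $s$, and a point $w\in T$. Let $g_x$ be the height at which the root paths of $\phi(v_x)$ and $w$ meet.*

*Then the marks on the two trees can be coupled so that, for every $x$, the first marks of $v_x$ and $\phi(v_x)$ differ in height or sign with probability at most*
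$$e^{h_x-\lambda_x}\Big(C\zeta e^R\big(1+\log(s/s_x)\big)+2e^{-R}\,\mathbf 1[h_x-g_x>R]\Big).$$

*Proof.* At height $z$, put $x$ and $y$ in the same cluster if $g(x,y)\ge z$. As $z$ decreases, clusters merge, and we break simultaneous merges into binary ones. Each cluster has a representative, initially its only element. Call $\lfloor h_x\rfloor$ the *class* of $x$. A merge at height $z$ is *active* if at least one of the two representatives has class at most $z+R$. The new representative is chosen as follows.

- In an active merge, the representative of smaller class wins. Ties go to the cluster of larger total size.
- In an inactive merge, the cluster containing some $y$ with $g_y>z$ keeps its representative. At most one cluster qualifies, because $g(y,y')\ge\min\{g_y,g_{y'}\}$.

Any remaining choice is arbitrary.

At each height, and for each cluster whose root paths reach that height, select the point on the root path in $T'$ of the representative. The selected set $S$ is a finite union of arcs. On $S$, the map $\phi$ preserves length and is injective outside a finite set. Put on $S$ the preimages of the marks of $T$, with their signs. Use fresh marks on $T'\setminus S$, and give both roots the same sign. This is a valid coupling.

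Let $B_x$ be the set of heights at which the root path of $v_x$ is outside $S$. If the two first marks differ, one of them has its height in $B_x$. The probability of this is at most
$$2\int_{B_x}e^{z-\lambda_x}dz=2e^{h_x-\lambda_x}\int_{B_x}e^{z-h_x}dz.\tag{4}$$

Follow the cluster of $x$. By induction, all its merges at heights $z\ge h_x-R$ are active and leave a representative of class at most $\lfloor h_x\rfloor$. If $h_x-g_x\le R$, every later merge has $z<g_x$, so an inactive merge never changes its representative. If $h_x-g_x>R$, we discard the heights below $h_x-R$, which contribute at most $e^{-R}$ to the last integral in (4).

In either case, it remains to consider successive representatives $x=x_0,x_1,\dots$ that take over in active merges, at heights $z_l=g(x_{l-1},x_l)$. Their classes do not increase, and $h_{x_l}\le z_l+R+1$.

Suppose that $z\in B_x$ and that the representative at height $z$ is $x_m$. Then $g'(x,x_m)<z$. By the second relation in (1), some $l\le m$ has $g'(x_{l-1},x_l)<z\le z_l$. Using $e^g-e^{g'}\le e^{-g}(e^{2g}-e^{2g'})$ and (3), the rest of the integral is at most
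$$\sum_l\zeta\, e^{h_{x_{l-1}}+h_{x_l}-z_l-h_x}\le\zeta e^{R+1}\sum_l e^{h_{x_{l-1}}-h_x}.$$

The steps at which the class decreases contribute at most $\sum_{t\ge0}e^{1-t}<5$ to the last sum. At every other step the size of the cluster at least doubles. There are at most $\log_2(s/s_x)$ such steps, and each contributes at most $e$. ∎

The second lemma conditions on a spin without moving the root.

**Lemma 2.** *Let $w$ have height $r$. For a point $u$, let $M_u$ be the height of its first mark, and let $g_u$ be the height at which its root path meets that of $w$. Let $E$ be an independent exponential variable of mean one. Give $u$ the spin $\xi$ if*
$$M_u<g_u\quad\text{and}\quad r-E<g_u,$$
*and the sign of its first mark otherwise. On any finite set of points, the resulting law is that of the model conditioned on $X_w=\xi$.*

*Proof.* On the root path of $w$, delete the marks above height $r-E$, and insert a mark at that height if it is positive. This resamples the first Poisson point as seen from $w$, so the new positions again form a Poisson process.

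The positions cut the tree into pieces, which in the model carry independent uniform signs. Conditioning on $X_w=\xi$ only fixes the sign of the piece containing $w$. Almost surely, $u$ lies in that piece exactly when the two inequalities hold. Every other point keeps its original first mark. ∎

## 6 Proof of Theorem 1 (Upper bound) and Theorem 2

We prove Theorem 3 by passing from $\mu$ to $\hat\mu$ in three steps, each of cost $O(a)$ in $W^*$.

### 6.1 The cells in the true tree

For a child $j$ of $k$, let $w_j$ be the point of $[k,j]\subseteq T$ at distance $\rho_j$ from $k$. It exists because $\rho_j<\hat d_{kj}\le d_{kj}$. Put $r_j=d(j,w_j)$.

**Lemma 3.** *Let $k$ be a center.*

*(a) If $j$ is a child of $k$ and $x\in D_j$, then $w_j\in[k,x]$.*

*(b) In the same situation, $\alpha^+_{kx}\le\alpha^+_{kj}$ and $d(x,w_j)\ge\hat r_j$. If $j$ is attached, then also $\alpha_{kx}\le\alpha_{jx}$.*

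*(c) If $x,y\in D_k$ and no child $j$ of $k$ has $x,y\in D_j$, then $\alpha_{xy}\le8\alpha^+_{kx}+2\eta$.*

*(d) Suppose that $k$ is attached, with parent $p$. For $x\in I_k\setminus\{p\}$,*
$$(x|p)_k\le\min\{r_k,\ \hat d_{kx}/2+0.03\}.$$
*For every attached child $j$ of $k$ and every $x\in D_j$, we have $w_j\in[w_k,x]$ and $d(w_j,w_k)\ge\rho_j-(j|p)_k\ge0.97$.*

*Proof.* (a) Every edge $\{x,y\}$ of the graph defining $D_j$ has $(x|y)_k\ge\rho_j$. By (1), $(x|j)_k\ge\rho_j$ for all $x\in D_j$.

(b) The first inequality is the choice of $j$. It gives $d(x,w_j)=d_{kx}-\rho_j\ge\hat d_{kj}-\rho_j=\hat r_j$. If $j$ is attached, then $r_j\le\hat r_j+0.03\le\rho_j$ by (2). Hence $d_{jx}\le r_j+d(w_j,x)\le d_{kx}$.

(c) If $x\in N_k$, the right side exceeds $1$. If $y\in N_k$, then $\alpha_{xy}\le\alpha_{kx}/\alpha_{ky}\le e^{2.03}\alpha_{kx}$. Otherwise, let $D_j$ be the first set removed from $U$ that contains $x$ or $y$. At that moment both were in $U$ and were not adjacent. Therefore
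$$\alpha_{xy}-2\eta\le e^{2\rho_j}\alpha^+_{kx}\alpha^+_{ky},\qquad e^{2\rho_j}\max\{\alpha^+_{kx},\alpha^+_{ky}\}\le e^{2\rho_j}\alpha^+_{kj}=e^2,\tag{5}$$
which gives the claim.

(d) By (a), both $[p,k]$ and $[p,x]$ contain $w_k$, so $(x|p)_k\le r_k$. By (b), $\alpha_{px}\le\alpha^+_{pk}$. Then (1) and (2) give $e^{2(x|p)_k}\le e^{0.06}/\alpha^+_{kx}$.

For an attached child $j$, the path $[k,j]$ thus leaves $[k,w_k]$ at distance $(j|p)_k\le\rho_j-0.97$ from $k$, before it reaches $w_j$. The remaining claims follow from (a). ∎

### 6.2 Separating the components

Let $K$ range over the leaf sets of the components of the forest, and let $\mu_K$ be the corresponding marginals of $\mu$.

**Lemma 4.** $W^*(\mu,\bigotimes_K\mu_K)\le3a$.

*Proof.* Let $x$ and $y$ belong to different components, and let $k$ be the last center with $x,y\in D_k$. One of them, say $x$, is not in the component of $k$. The chain of centers from $k$ towards $x$ then has a first unattached child $j'$, with parent $k'$. Lemma 3(b) gives
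$$\alpha_{kx}\le\alpha_{k'x}\le\alpha^+_{k'j'}<a^2.$$
By Lemma 3(c), $\alpha_{xy}\le8a^2+18\eta\le9a^2$.

Let $U_K$ be the union of the open balls of radius $t=\log(1/(3a))$ around the leaves in $K$. By the last inequality, these sets are disjoint. Root $T$ at the end of a new edge of length $t$. Generate the spins of $K$ from the original marks in $U_K$, together with fresh marks elsewhere and a fresh root sign, drawn separately for each $K$.

The resulting vectors are independent, with laws $\mu_K$. A leaf keeps its original spin if its first mark is within distance $t$, which has probability $1-3a$. ∎

The law $\hat\mu$ is also a product over the sets $K$. From now on we fix one component, with leaf set $K$, and let $k_0$ be its unique unattached center.

### 6.3 Unzipping the true tree into cells

For each center $k\in K$, let $C_k\subseteq T$ be the subtree spanned by $N_k$, the points $w_j$ of the attached children of $k$, and $w_k$ if $k\ne k_0$. These subtrees may overlap. Take disjoint copies, glue each $C_j$ to the cell of its parent at $w_j$, and place the leaves of $N_k$ in $C_k$. Call the resulting tree $\tilde T$, with leaf distribution $\tilde\mu$ and correlations $\tilde\alpha$.

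**Lemma 5.** $W^*(\mu_K,\tilde\mu)\le Ca$.

*Proof.* Let $x\in D_k\cap K$. By Lemma 3(a) and (d), the points $w_j$ on the chain of centers from $k$ towards $x$ lie in order on $[k,x]$. Hence $\tilde\alpha_{kx}=\alpha_{kx}$. For attached $j$, every point of $C_j$ lies on $[w_j,x]$ for some $x\in D_j\cap K$. So the natural map $\tilde T\to T$ is an unzipping with root $k_0$.

We claim that $\alpha_{xy}-\tilde\alpha_{xy}\le46\eta$. Let $k$ be the last center with $x,y\in D_k$. Let $\rho$ be the least $\rho_j$ over children $j$ of $k$ such that $D_j$ contains $x$ or $y$, with $\rho=\infty$ if there is none. By construction,
$$\tilde\alpha_{xy}=\alpha_{kx}\alpha_{ky}\,e^{2\min\{(x|y)_k,\rho\}},$$
so we may assume $(x|y)_k>\rho$.

If one of $x,y$ is in $N_k$, then (2) gives $(x|y)_k\le2+23\eta\le\rho+23\eta$, and the claim follows. Otherwise (5) applies with $\rho_j=\rho$, and
$$\alpha_{xy}-2\eta\le e^{2\rho}\big(\alpha_{kx}\alpha_{ky}+2\eta(\alpha^+_{kx}+\alpha^+_{ky})\big)\le\tilde\alpha_{xy}+4e^2\eta.$$
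This proves the claim.

Apply Lemma 1 to the leaves of $K$, with $h_x=\lambda_x=d(k_0,x)$, $s_x=1$ and $w=k_0$. By (1), the claim is condition (3) with $\zeta=46\eta$. Each leaf disagrees with probability at most $C(\eta/a)(1+\log n)+2a=O(a)$. ∎

### 6.4 Replacing the cells by their estimates

**Lemma 6.** $W^*(\tilde\mu,\hat\mu_K)\le Ca$.

*Proof.* We generate spins $X$ on $\tilde T$ and $Y$ on the output tree one cell at a time, with parents before children. Each pair of cells uses independent randomness.

**The marks in one cell.** Fix a center $k$ and root $C_k$ at $k$. Map the segment of $x\in I_k$ in $\hat C_k$ onto the initial part of $[k,x]$ of the same length. Since $\ell_k(x,y)\le(x|y)_k$, this defines an unzipping $\hat C_k\to C_k$. Let $\hat v_x$ be the end of the segment and $v_x$ its image. For a child $j$ these points are $\hat w_j$ and $w_j$. Put $h_x=\hat d_{kx}$ and $\delta_x=d_{kx}-h_x$.

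The meeting heights in $C_k$ and $\hat C_k$ satisfy
$$g(x,y)=\min\{(x|y)_k,\lambda_x,\lambda_y\},\qquad g'(x,y)\ge\min\{\ell_k(x,y),\lambda_x,\lambda_y\}.$$
For distinct $x,y\in I_k$ we have $\alpha_{xy}\le9\min\{\alpha^+_{kx},\alpha^+_{ky}\}$. This follows from Lemma 3(b) if one of them is the parent, and from Lemma 3(c) otherwise. So (1) and (2) give
$$e^{-h_x-h_y}\big(e^{2g(x,y)}-e^{2g'(x,y)}\big)\le\alpha_{xy}e^{\delta_x+\delta_y}-(\alpha_{xy}-2\eta)\le2\eta+2\alpha_{xy}(\delta_x+\delta_y)\le110\eta.\tag{6}$$

Couple the marks by Lemma 1. Take $w=w_k$, or $w=k$ if $k=k_0$, and define $g_x$ accordingly. Take $s_x=|D_x|$ for a child and $s_x=1$ otherwise, so that $s\le2|D_k|$. The first marks of $v_x$ and $\hat v_x$ differ with probability at most $e^{h_x-\lambda_x}\kappa_{k,x}$, where
$$\kappa_{k,x}=C\,\frac\eta a\Big(1+\log\frac{|D_k|}{s_x}\Big)+2a\,\mathbf 1[h_x-g_x>R].\tag{7}$$
For $k=k_0$, the first marks determine the spins.

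**The inherited spin.** Suppose that $k$ is attached, with parent $p$. Then $X_{w_k}$ and $Y_{\hat w_k}$ have already been generated. Apply Lemma 2 in both cells with the same variable $E$.

Write $r=r_k$ and $\hat r=\hat r_k=r-\delta_p$. Fix $x\in I_k\setminus\{p\}$. Let $M$ be the height of the first mark of $v_x$, and put $g'_x=g'(x,p)\le\min\{g_x,\hat r\}$. Consider the events
$$A=\{M<g_x,\ r-E<g_x\},\qquad A'=\{M<g'_x,\ \hat r-E<g'_x\}.$$
If the first marks agree, these are the events that $v_x$ and $\hat v_x$, respectively, receive the inherited spin. We have $\Pr[A]=e^{2g_x-\lambda_x-r}=e^{-d(v_x,w_k)}$. Both events contain $\{M<g'_x,\ r-E<g'_x\}$, so
$$\Pr[A\triangle A']\le e^{-\lambda_x-\hat r}\big(e^{2g_x}-e^{2g'_x}+\delta_pe^{2g_x}\big).$$

Since $g(x,p)=\min\{g_x,\hat r\}\ge g_x-\delta_p$, inequality (6) gives
$$e^{2g_x}-e^{2g'_x}\le2\delta_pe^{2g_x}+110\eta e^{h_x+h_p}.$$
By (2) and Lemma 3(d), $\delta_pe^{2g_x}\le4\eta e^{h_x+h_p}$. Finally, $h_p-\hat r=h_p/2+1\le R+1$. Together these yield $\Pr[A\triangle A']\le Ce^{h_x-\lambda_x}\eta/a$.

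The event $A$ is independent of the inherited spins. After enlarging $C$ in (7), we obtain
$$\Pr[X_{v_x}\ne Y_{\hat v_x}]\le e^{-d(v_x,w_k)}\Pr[X_{w_k}\ne Y_{\hat w_k}]+e^{h_x-\lambda_x}\kappa_{k,x}.\tag{8}$$
For $k=k_0$, the same bound holds without the first term.

**Summing over cells.** Fix a leaf $i\in N_{j_1}$. Let $j_1,\dots,j_m,j_{m+1}=k_0$ be the chain of centers obtained by repeatedly passing to the parent. For $l\le m$, put
$$t_l=d(i,w_{j_l}),\qquad\omega_l=e^{\hat r_{j_l}-t_l}.$$
By Lemma 3(d), $t_{l+1}=t_l+d(w_{j_l},w_{j_{l+1}})$. By (2), $d(i,v_i)\le23\eta$. Also, $h_x-\lambda_x$ equals $0$ for $x\in N_k$ and $\hat r_x$ for a child $x$. Iterating (8) therefore gives
$$\Pr[X_i\ne Y_i]\le23\eta+\kappa_{j_1,i}+2\sum_{l=1}^m\omega_l\,\kappa_{j_{l+1},j_l}.$$
The first two terms are $O(a)$. In the sum, we treat the three parts of (7) separately.

- By Lemma 3(b), $\omega_l\le1$. The logarithms telescope, so $\sum_l\omega_l\log(|D_{j_{l+1}}|/|D_{j_l}|)\le\log n$.
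- By Lemma 3(d), $t_l\ge0.97(l-1)$. Hence $\sum_l\omega_l\le\sum_l\min\{1,e^{R-0.97(l-1)}\}=O(R)$.
- Suppose that the indicator in $\kappa_{j_{l+1},j_l}$ equals one, with $l<m$. Since $h_{j_l}=\rho_{j_l}+\hat r_{j_l}$, Lemma 3(d) gives $t_{l+1}\ge t_l+\rho_{j_l}-g_{j_l}>t_l-\hat r_{j_l}+R$. Every $l'>l$ then has $\omega_{l'}\le e^{R-1-t_{l+1}}\le\omega_l/e$. So the weights $\omega_l$ with indicator one sum to less than $2$.

The total is $O\big(a+(\eta/a)(R+\log n)\big)$. This is $O(a)$, because $\eta(R+\log n)\le\eta\log(n/\eta)=a^2/100$. ∎

### 6.5 Concluding the proofs

Lemmas 4, 5 and 6 and the triangle inequality prove Theorem 3.

For the upper bound in Theorem 1, run the algorithm on the exact correlations of $\mu$, with $\eta=2\epsilon$. By Theorem 3, its output is within $C\sqrt{\epsilon\log(n/\epsilon)}$ of both $\mu$ and $\nu$.

For Theorem 2 and Corollary 1, take $\eta=c\,\epsilon^2/\log(n/\epsilon)$ with $c$ small. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(n/\delta))$ samples estimate all correlations to within $\eta/4$, with probability $1-\delta$. The learner applies Theorem 3.

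The tester accepts when the two sets of estimates differ by at most $\eta/2$. It accepts if $\mu=\nu$. If $W^*(\mu,\nu)>\epsilon$, then by Theorem 1 some pair of true correlations differs by more than $\eta$, so it rejects. ∎

## 7 Proof of Theorem 1 (Lower bound)

Take the complete binary tree of even depth $L$, with $N=2^L$ bottom nodes. Let $c_0,\dots,c_L\ge0$ sum to one, with $c_0=1/2$, and put $\gamma_m=c_0+\dots+c_m$. Give the edges from depth $m-1$ to depth $m$ the weight $\sqrt{\gamma_{m-1}/\gamma_m}$. Two bottom nodes whose last common ancestor has depth $m$ then have correlation $\gamma_m$.

In the first model, let $c_m=1/L$ for odd $m$. In the second, let $c_m=1/L$ for even $m\ge2$. All other $c_m$ with $m\ge1$ are zero. The two sequences $\gamma_m$ differ by at most $1/L$. Write $S$ and $S'$ for the bottom spins in the two models.

**Lemma 7.** *In every coupling, $S$ and $S'$ differ in expectation on at least a $1/200$ fraction of the coordinates.*

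*Proof.* Let $P_m$ be the orthogonal projection of $\mathbb R^N$ that averages over the descendants of each node of depth $m$. The covariance matrix of the bottom spins is $\sum_mc_m2^{L-m}P_m$.

The projections $Q_l=P_l-P_{l-1}$ are mutually orthogonal, and $Q_l$ has rank $2^{l-1}$. Also, $Q_lP_m$ equals $Q_l$ for $m\ge l$ and zero otherwise. Hence
$$u_l:=\frac1N\,\mathbb E\|Q_lS\|^2=\sum_{m\ge l}c_m2^{l-1-m}.$$
Define $u'_l$ in the same way for $S'$. For odd $l$, we have $u_l\ge1/(2L)$ and $u'_l=u_l/2$. By orthogonality and the triangle inequality in $L^2$,
$$\frac1N\,\mathbb E\|S-S'\|^2\ge\sum_{l\text{ odd}}\Big(\sqrt{u_l}-\sqrt{u'_l}\Big)^2\ge\frac{(1-2^{-1/2})^2}{4}>\frac1{50}.$$
Each disagreement contributes $4$ to $\|S-S'\|^2$. ∎

Let $L$ be the largest even integer with $2^L\le n\epsilon/10^6$. When $n\epsilon\ge4\cdot10^6$, we have $L\ge2$ and $L=\Theta(\log(n\epsilon))$. Put $b=\min\{1,\sqrt{\epsilon L}\}$ and $M=\lfloor n/N\rfloor$, so that $M\ge(400/b)^2$ and $NM\ge n/2$.

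In both models, attach $M$ leaves to each bottom node by edges of weight $b$, and attach any remaining leaves by edges of weight zero. The leaf correlations differ by at most $b^2/L\le\epsilon$.

Take any coupling of the leaves, and extend it to $S$ and $S'$ by sampling them conditionally. Let $\bar X_v$ and $\bar Y_v$ be the average leaf spins below a bottom node $v$. Then $\mathbb E|\bar X_v-bS_v|\le M^{-1/2}$, and likewise for $\bar Y_v$ and $S'_v$. The fraction of disagreeing leaves below $v$ is at least $|\bar X_v-\bar Y_v|/2$. Its expectation is thus at least $b\Pr[S_v\ne S'_v]-M^{-1/2}$. By Lemma 7,
$$W(\mu,\nu)\ge\frac12\Big(\frac b{200}-\frac b{400}\Big)=\frac b{800}.\qquad∎$$

Accuracy $o(1/\log n)$ is needed even without latent nodes. In the binary trees above, nodes of depths $s$ and $t$ whose last common ancestor has depth $m$ have correlation $\gamma_m/\sqrt{\gamma_s\gamma_t}$. So all correlations in the two models differ by $O(1/L)$, while the bottom nodes make up more than half of the tree.

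## 8 Information theoretic bound

**Theorem 4.** *For large $n$ and $\epsilon\le1/25$, learning a latent-tree Ising model to within $\epsilon$ in $W$, with probability $2/3$, requires $\Omega(\epsilon^{-2}\log n)$ samples.*

*Proof.* We use a standard packing argument. Let $N=\lfloor n/2\rfloor$, $t=\lceil N/2\rceil$ and $b=25\epsilon$. For a permutation $\pi$ of $[N]$, let $\mu_\pi$ consist of independent pairs $(u,N+\pi(u))$, each with correlation $b$. Any remaining leaf is independent.

At most $N!/t!$ permutations agree with a given one in $t$ or more places. A greedy choice therefore gives $t!$ permutations that pairwise agree in fewer than $t$ places. For two of them, $\pi$ and $\pi'$, consider the statistic $\frac1{2n}\sum_ux_ux_{N+\pi(u)}$. It changes by at most $1/n$ per flipped spin, and its means differ by at least $bN/(4n)$. Hence $W(\mu_\pi,\mu_{\pi'})>2\epsilon$, and a successful learner identifies the permutation.

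Each $\mu_\pi$ has KL divergence at most $Nb^2$ from the uniform distribution. With $m$ samples, Fano's inequality gives $mNb^2+\log2\ge\frac23\log t!$, which proves the bound. ∎
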